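# Anonymous Walks Forget, Then Remember

Claude

*Autonomous unpublished manuscript*

## Abstract

The *random walk with unifying memory* (RUM) network of Wang and Cho describes the topology along a walk by its anonymous experiment, the pattern in which nodes repeat. We ask whether this pattern reveals if the two ends of the walk belong to the same class. On a random $d$-regular graph with $N$ nodes and two planted classes, the information first disappears, as it does under convolution. It then returns at a sharp walk length $c^*N$, long before the walk covers the graph. We determine $c^*$ for every degree and every strength of homophily or heterophily, with and without backtracking. The same length is the threshold for recovering the classes. The critical length stays bounded by a multiple of $N$ as the degree grows, and forbidding backtracking shortens it by a factor between $\frac{(d-1)^2}{d(d-2)}$ and $\frac{d-1}{d-2}$.

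## 1 Introduction: Long-range memory in anonymous walks

RUM [1] reads a random walk $w=(w_0,\dots,w_l)$ as two sequences. The semantic sequence $\omega_x(w)$ lists the node features. The *anonymous experiment* $\omega_u(w)$ [2] replaces each node by its rank in order of first appearance.

Suppose each node has a hidden class $\sigma_v\in\{\pm1\}$. To use evidence found far along the walk, a model must know how the class there relates to the class of the node it is embedding. We measure what the topology says about this by

$$\Delta_N(l)=\mathbb E\,\Big|\,\mathbb E\big[\sigma_{w_0}\sigma_{w_l}\,\big|\,\omega_u(w)\big]\Big|. \tag{1}$$

The best guess of whether the two ends agree is correct with probability $(1+\Delta_N(l))/2$. This quantity bears on three matters raised in [1].

**Over-smoothing.** If $\omega_u$ is ignored, the correlation between the ends is $\sigma^\top\hat A^l\sigma/N$, where $\hat A$ is the normalized adjacency matrix of a regular graph. On an expander with balanced classes it decays exponentially. Wang and Cho argue through the Dirichlet energy that RUM avoids smoothing. Equation 1 asks whether information about distant nodes survives too.

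**Dense graphs.** The cost of a RUM step does not depend on the number of edges, yet [1] reports weak accuracy on its densest benchmark. One might suspect that the necessary walk length grows with the degree.

**Tottering.** Unbiased walks often reverse their last step. The effect of excluding such steps is left open in [1].

**Main contributions: A sharp threshold on the walk length.** We prove that $\Delta_N(l)$ vanishes for $1\ll l<c^*N$ and is bounded away from zero for $l>c^*N$, with an explicit $c^*$ (Theorem 1). This gives the exact price of tottering (Corollary 1.2). For edge correlation $\theta$, the threshold in the dense limit is $(1+2l/N)\theta^2=1$ (Theorem 2).

## 2 Related works: what one walk can learn

**Walk-based networks.** Micali and Zhu [2] reconstruct neighborhoods from the exact law of $\omega_u$. Kim et al. [3] prove universality for walks longer than the cover time, which for unbiased walks is at least $(1-o(1))N\ln N$ [4]. Ito et al. [5] study the loss of expressiveness under partial coverage. Our walks miss a constant fraction of the nodes, and we locate the exact point at which they become informative.

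**Clustering from a trajectory.** The closest work is that of Sanders, Proutière and Yun [6] on block Markov chains. They identify $l/N\to\infty$ as the regime in which the fraction of misclassified states can vanish. Theorem 2 finds the exact constant, within the regime $l=\Theta(N)$, at which better-than-chance clustering of two symmetric blocks begins. We know of no earlier sharp threshold for that problem, or for a walk on a sparse planted graph.

**Community detection.** When the whole graph is observed, two classes can be recovered exactly above the Kesten–Stigum bound [7]. This was predicted in [8] and proved for the sparse block model in [9–11]. We borrow several ideas from this literature:

- the reduction to a tree [9] and the tree inequality of [12];
- local estimation from a few labelled nodes [13];
- validation on held-out edges [14];
- the second-moment bound on recovery [15].

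**Traces of walks.** The local limit of a walk of linear length is a random interlacement [16, 17]. Its vacant set on regular graphs is studied in [18]. We need the growth rate of the *traversed* edges, which we obtain from the renewal structure of random interval coverings [19]. Non-backtracking walks mix faster than unbiased ones [20], by a factor $d/(d-2)$ on random regular graphs [21].

## 3 Setting: walks on graphs with two classes

**Planted regular graphs.** Fix $d\ge3$ and $0<|\theta|<1$, and put

$$b=d-1,\qquad \kappa=b\theta^2 .$$

Let $dN$ be even. Give the nodes independent uniform signs $\sigma_v$. Each node has $d$ half-edges, which inherit its sign. Given $\sigma$, draw a perfect matching of the half-edges with probability proportional to

$$\prod_{\{h,h'\}}(1+\theta\sigma_h\sigma_{h'}).$$

Finally, condition on the resulting graph being simple. The graph is homophilic for $\theta>0$ and heterophilic for $\theta<0$. Setting $\theta=0$ gives a uniformly random regular graph.

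**Walks.** The start $w_0$ is uniform. The *unbiased* walk leaves each node through a uniform half-edge. The *non-backtracking* walk excludes the half-edge by which it arrived. Both are stationary and invariant in law under time reversal, so it does not matter which end is the embedded node. The *trace* is the graph of traversed edges.

**Recovery.** A *labelling rule* uses $\omega_u(w)$, the model parameters and independent randomness to give each visited node a score $g_v\in[-1,1]$. Unvisited nodes get score $0$. Its *overlap* is $|N^{-1}\sum_v g_v\sigma_v|$. As in the theory of [1], we place no computational restriction on the function that reads the walk. We write "whp" for "with probability tending to one as $N\to\infty$".

**The critical length.** For $j\ge1$ let

$$a_j=\frac{2(b-1)}{b\,(b^j+1)}\quad\text{(unbiased)},\qquad a_j=\frac{2}{d\,b^{j-1}}\quad\text{(non-backtracking)}, \tag{2}$$

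and for $0\le x<b$ let

$$\Gamma_c(x)=(x-1)\sum_{j\ge1}\big(e^{ca_j}-1\big)x^{j-1}. \tag{3}$$

If $\kappa>1$, then $\Gamma_c(\kappa)$ increases continuously from $0$ to $\infty$ with $c$. We define $c^*$ by

$$\Gamma_{c^*}(\kappa)=1 .$$

If $\kappa\le1$, we put $c^*=\infty$.

## 4 Theory: memory returns at a critical length

### 4.1 The anonymous experiment has a sharp threshold

**Theorem 1 (Anonymous walks forget, then remember).** *For either walk on the planted regular graph, the following hold.*

1. *If $l\to\infty$ and $\limsup l/N<c^*$, then $\Delta_N(l)\to0$, and the overlap of every labelling rule tends to $0$ in probability.*
2. *If $\liminf l/N>c^*$, then $\liminf\Delta_N(l)>0$, and some labelling rule has overlap at least a positive constant whp. Moreover, a test based on $\omega_u(w)$ distinguishes the model from $\theta=0$ with error tending to $0$.*

The proof (Appendix A.1–A.5) starts from the fact that the trace near a typical node is a random subtree of the $d$-regular tree. Its edges are dependent, because one passage of the walk covers several of them. Along a line, however, the untraversed edges form a renewal process. This yields the growth rate of the subtree, and $c^*$ is the point where that rate equals $\theta^{-2}$.

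Below this point, even the classes of all distant nodes say nothing about a typical node. Above it, an arbitrarily small fraction of known classes would suffice. We try all assignments to such a fraction and use a further stretch of the walk to select a good one.

The threshold also governs semi-supervised classification from both of RUM's sequences.

**Corollary 1.1 (Rare labels become useful at $c^*$).** *Let each node's feature be its class with probability $\varepsilon_N$, independently, and blank otherwise, where $1/N\ll\varepsilon_N\ll1$. Consider the best accuracy of classifying an end of $w$ from $(\omega_x(w),\omega_u(w))$. It tends to $1/2$ if $\limsup l/N<c^*$. It exceeds $1/2$ by a positive constant if $\liminf l/N>c^*$.*

### 4.2 Tottering costs less than it slows the walk

**Corollary 1.2 (The price of tottering).** *If $\kappa>1$, the thresholds of the unbiased and non-backtracking walks satisfy*

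$$\frac{(d-1)^2}{d(d-2)}<\frac{c^*_{\rm unb}}{c^*_{\rm nb}}<\frac{d-1}{d-2}.$$

*The ratio tends to the lower bound as $|\theta|\to1$ and to the upper bound as $\kappa\downarrow1$.*

Excluding reversals therefore always helps, but always by less than the mixing-time factor $d/(d-2)$. For $d=3$ the unbiased walk mixes three times more slowly, yet needs only between $4/3$ and $2$ times as many steps. At $d=3$ and $|\theta|=0.9$, the critical lengths are about $0.67N$ and $0.44N$.

### 4.3 Density does not make the critical length diverge

For both walks, $b^ja_j\le2$, and $b^ja_j\to2$ as $d\to\infty$. Hence $\Gamma_c(\kappa)\to2c\theta^2/(1-\theta^2)$, and

$$c^*\longrightarrow c^*_\infty=\frac{1-\theta^2}{2\theta^2}.$$

At the threshold the walk has seen only an $O(1/d)$ fraction of the edges.

The dense endpoint is the *block chain* of [6]. Here $N$ is even, $\sigma$ is uniform subject to $\sum_v\sigma_v=0$, and the walk moves from $u$ to $v$ with probability $(1+\theta\sigma_u\sigma_v)/N$. In this model we can also say how fast the information is lost.

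**Theorem 2 (The dense threshold).** *Theorem 1 holds for the block chain with $c^*_\infty$ in place of $c^*$. Moreover, if $\limsup l/N<c^*_\infty$, then no test distinguishes the chain from $\theta=0$ with error tending to $0$, and*

$$|\theta|^l\le\Delta_N(l)\le|\theta|^l+O(N^{-1/2}).$$

Convolution gives exactly $|\theta|^l$ in this model. Below the threshold, the anonymous experiment thus improves on it by at most $O(N^{-1/2})$.

## 5 Conclusions

On graphs with two planted classes, the anonymous experiment carries class information between the ends of a long walk precisely when the walk is longer than $c^*N$. The constant is the same under homophily and heterophily, stays bounded as the degree grows, and decreases when tottering is removed.

**Limitations.** *Computation.* Our labelling rule takes exponential time, and we do not claim that a trained recurrent network attains the threshold. *Scope.* The results concern one walk and two symmetric classes, at fixed degree or in the block chain. *Testing.* We rule out reliable testing below the threshold only for the block chain.

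**Future directions.** *Algorithms.* The non-backtracking matrix of the trace is a natural candidate for an efficient rule. *Several walks.* RUM anonymizes its samples separately. It is open whether several walks, each below the threshold, can be aligned so as to cross it together.

## Appendix A. Mathematical arguments

In A.1–A.5 we work with the multigraph before conditioning on simplicity, which A.1 justifies. The constants $C$ depend only on $d$, $\theta$ and $c$. Lemmas 3–5 also hold for $\theta=0$.

### A.1 The planted graph is a locally tree-like expander

Let $Z(m,n)$ be the total weight of the perfect matchings of $m$ positive and $n$ negative half-edges. For $m+n$ odd, put $\rho(m,n)=Z(m+1,n)/Z(m,n+1)$.

**Lemma 3 (Pairing).** *Let $\zeta=(|m-n|+1)/\min(m,n)$. Then $|\log\rho(m,n)|\le C\min(1,\zeta)$. If a half-edge $h$ has $m$ positive and $n$ negative possible partners, the probability that it is matched to a given $h'$ is at most $C/(m+n)$ and equals*

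$$\frac{1+\theta\sigma_h\sigma_{h'}+O(\zeta)}{m+n}.$$

*Proof.* Flipping one sign changes each weight by a bounded factor, so $|\log\rho|\le C$. Summing over the partner of the extra half-edge gives

$$\rho(m,n)=\frac{(1+\theta)+(1-\theta)x}{(1-\theta)+(1+\theta)x},\qquad x=\frac nm\,\rho(m-1,n-1).$$

Equivalently, $\tanh(\frac12\log\rho)=-\theta\tanh(\frac12\log x)$, so $|\log\rho|\le|\theta||\log x|$. Iterating $\lfloor\min(m,n)/2\rfloor$ times gives the bound $C\zeta$.

The probability of the partner $h'$ is proportional to $1+\theta\sigma_h\sigma_{h'}$ times $Z(m-1,n)$ or $Z(m,n-1)$, according to the sign of $h'$. The ratio of these two factors is $\rho(m-1,n-1)$, which gives the last claim. ∎

Given $\sigma$ and any revealed pairs, the remaining half-edges are matched by the same rule. Since $|\sum_v\sigma_v|\le N^{2/3}$ whp, Lemma 3 has two consequences.

**Simplicity.** For such $\sigma$ and fixed $k$, any $k$ disjoint pairs are present with probability $(1+o(1))(dN)^{-k}\prod(1+\theta\sigma_h\sigma_{h'})$. The usual factorial-moment computation [22] shows that the numbers of loops and double edges tend to independent Poisson variables, with means $b(1+\theta)/2$ and $b^2(1+\theta^2)/4$. The graph is thus simple with probability bounded below. Statements that hold whp therefore survive the conditioning.

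**Local signs.** Reveal the balls of a fixed radius around two independent uniform nodes, one pair at a time. In the limit they are disjoint trees with independent *broadcast signs*: the root sign is uniform, and the products $\sigma_u\sigma_v$ along edges are independent with mean $\theta$. In particular, the empirical law of the signs on a directed edge tends to $(1+\theta\sigma\sigma')/4$ in probability.

**Lemma 4 (Mixing).** *There is $\lambda<1$ such that whp the following holds for both walks. From any initial directed edge, the law of the directed edge traversed $t$ steps later is within $C\lambda^t$ of uniform in $\ell^2$.*

*Proof.* We first show that the bipartite double cover, on $V\times\{0,1\}$, has edge expansion bounded below.

*Small sets.* By Lemma 3, any $k\le N/4$ specified pairs are present with probability at most $(C/N)^k$. Take $k=\lceil1.1s\rceil$. The expected number of $s$-node sets of the graph spanning at least $k$ edges is at most

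$$\binom Ns\binom{d^2s^2}{k}(C/N)^k\le\big(C(s/N)^{0.1}\big)^s .$$

For a small constant $\beta>0$, the sum over $s\le\beta N$ is $o(1)$.

Let $J$ be a set of at most $\beta N$ nodes of the cover. Let $H'$ be the 2-core of the subgraph it induces, and let $H$ be the projection of $H'$. Projection does not decrease degrees and is at most two-to-one on nodes. Summing $\frac12(\deg-2)$ therefore gives

$$e(J)-|J|\le e(H')-|H'|\le2\big(e(H)-|H|\big)\le0.2|J| .$$

So at least $(d-2.4)|J|$ edges leave $J$.

*Large sets.* Encode a set $J$ with $\beta N\le|J|\le N$ by a map $\tau:V\to\{0,1\}^2$. Let $\pi$ be the empirical law of $(\sigma,\tau,\sigma',\tau')$ on directed edges. Condition on $\sigma$ and on the number of edges of each sign type. The matching is then uniform among those consistent with this information.

By Stirling's formula, for a fixed node labelling, the fraction of all matchings having a given feasible edge law is $\exp(-\frac{dN}{2}I+O(\log N))$. Here $I$ is the mutual information between the labels of the two ends. Apply this to the labellings $(\sigma,\tau)$ and $\sigma$, and write $\mathsf H$ for entropy. There are at most $e^{N\mathsf H(\tau|\sigma)}$ choices of $\tau$, so the expected number with law $\pi$ is at most $e^{N\Phi(\pi)+O(\log N)}$, where

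$$\Phi(\pi)=\tfrac d2\,\mathsf H(\tau,\tau'\mid\sigma,\sigma')-(d-1)\,\mathsf H(\tau\mid\sigma).$$

Consider the symmetric laws $\pi$ with sign marginal $(1+\theta\sigma\sigma')/4$, with $|J|/N\in[\beta,1]$, and with no edge leaving $J$. The last condition says that $\tau'$ is $\tau$ with its coordinates swapped. Hence $\Phi\le-(\frac d2-1)\mathsf H(\tau|\sigma)$.

If $\mathsf H(\tau|\sigma)=0$, then $\tau$ is a function of $\sigma$. Since all four sign pairs occur, $\tau$ must be constantly $00$ or constantly $11$, which the size of $J$ excludes. So $\Phi<0$ on this compact set of laws, and $\Phi$ is bounded away from zero near it. There are polynomially many empirical laws. Thus whp every such $J$ has $\Omega(N)$ outgoing edges.

*Mixing.* By Cheeger's inequality for the cover, all eigenvalues of the adjacency matrix $A$ except the top one have absolute value at most $(1-\gamma)d$, for a constant $\gamma>0$. This settles the unbiased walk.

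For the non-backtracking walk, let $\pi_t$ be the law of the $t$-th directed edge and $y_t$ the law of its head. With $\bar e$ the reverse of $e$,

$$b\,\pi_{t+1}(e)=y_t(\mathrm{tail}\,e)-\pi_t(\bar e),\qquad b\,y_{t+1}=Ay_t-y_{t-1}.$$

For $|x|\le(1-\gamma)d$, the roots of $bz^2-xz+1$ lie uniformly inside the unit disc. So $y_t$ converges exponentially in $\ell^2$. Since $b\ge2$, the first identity gives the same for $\pi_t$. ∎

### A.2 The local limit of the trace

Let $\mathbb T$ be the $d$-regular tree, and let $P_x$ be the law of the two-sided walk on $\mathbb T$ that is at $x$ at time $0$. A *pass* is a two-sided trajectory up to time shift.

Following [16, 17], define a measure $\mu$ on passes as follows. The passes that visit a finite set $B$, timed so that their first visit is at time $0$, have measure

$$\sum_{x\in B}P_x(\ \cdot\ ;\ \text{no visit to }B\text{ before time }0).$$

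These definitions are consistent because $\sum_xP_x$ is shift invariant. Let $\mathcal I_c$ be the set of edges used by a Poisson process of passes with intensity $c\mu$. Edges outside $\mathcal I_c$ are *vacant*. The edges of one pass form a connected set, and we use two further facts.

- **(F1)** The passes containing a given path of $j$ edges have mass $a_j$.
- **(F2)** The passes containing a given subtree with $n\ge1$ edges and at most three leaves have mass at most $6b^{-n}$.

For non-backtracking passes, each directed edge has mass $1/d$ and each continuation has probability $1/b$. This gives both facts.

The unbiased walk hits a node at distance $j$ with probability $b^{-j}$. Its Green function at that distance is $\frac b{b-1}b^{-j}$. By the last-exit decomposition, the escape probability from a pair of nodes at distance $j$ is $\frac{b-1}{b(1+b^{-j})}$. Multiplying by $2b^{-j}$ gives (F1). For (F2), sum over the at most six orders of first visits to the leaves. In each order the successive distances total at least $n$.

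**Lemma 5 (Local limit).** *Fix $c,\eta>0$ and $\epsilon\in[0,1]$. Decorate the graph with its signs, with independent node marks of probability $\epsilon$, and with the traces of two consecutive windows of $\lfloor cN\rfloor$ and $\lfloor\eta N\rfloor$ steps. Let $\phi(v)$ be a function of the decorated ball of fixed radius around $v$.*

*Then $N^{-1}\sum_v\phi(v)$ converges in probability to the expectation of $\phi$ on $\mathbb T$, decorated independently with broadcast signs, marks, $\mathcal I_c$ and a copy of $\mathcal I_\eta$.*

*Proof.* By Chebyshev's inequality, it suffices to show that the decorated balls around two independent uniform nodes converge to two independent copies of the limit. The signs were treated in A.1. Condition on the signs, on a graph satisfying Lemma 4, and on the two nodes. Let $B$ be the union of their balls. We may assume that the two nodes have disjoint tree neighborhoods up to a radius tending to infinity.

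Cut the windows into blocks of $m=\lfloor\sqrt N\rfloor$ steps, separated by gaps of $\lceil\log^2N\rceil$ steps. By stationarity, the gaps and incomplete blocks miss $B$ whp. By Lemma 4, the blocks are jointly within total variation $o(1)$ of independent stationary walks.

Decompose one block according to its first visit to $B$. Each node and time has probability $1/N$. Given a visit to $B$, the probability of another visit at a time distance between $K$ and $m$ is $O(m/N+\lambda^K)$, by Lemma 4 and time reversal. Within $K$ steps the walk behaves as on $\mathbb T$.

Now let $N\to\infty$ and then $K\to\infty$. The block meets both balls with probability $o(m/N)$. Its trace in one ball equals a given nonempty edge set $T$ with probability $\frac mN(\mu_T+o(1))$, where $\mu_T$ is the mass of the passes with that trace. The Poisson limit theorem, applied in each window, finishes the proof. ∎

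### A.3 The growth rate of the trace

Let $p_n$ be the probability that a given path of $n$ edges lies in $\mathcal I_c$. Let $q_n$ be the same probability given that an edge extending the path at one end is vacant.

**Lemma 6 (Covered paths).**

1. *If $c<c^*$, then $\kappa^np_n\to0$.*
2. *If $c>c^*$, there is $z\in(1,\kappa)$ such that $q_n\ge z^{-n}/C$. Moreover, each subtree with $n$ edges and at most three leaves lies in $\mathcal I_c$ with probability at most $Cz^{-n}$.*

*Proof.* Number the edges of a line by the integers. Each pass meets the line in an interval. By (F1), given that edge $0$ is vacant, edge $n\ge0$ is vacant with probability

$$U_n=e^{-c(a_1-a_{n+1})}.$$

No pass crosses a vacant edge, so the two sides of a vacant edge are independent. Decomposing by the last vacant edge in $\{0,\dots,n\}$ gives $\sum_{i=0}^nU_iq_{n-i}=1$. Subtracting consecutive identities, we obtain

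$$q_0=1,\qquad q_n=\sum_{i=1}^nr_iq_{n-i},\qquad r_i=U_{i-1}-U_i>0 .$$

The series $F(x)=\sum_ir_ix^i$ converges for $0\le x<b$. Comparing coefficients shows that

$$1-F(x)=e^{-ca_1}\big(1-\Gamma_c(x)\big). \tag{4}$$

Whenever $F(x)<1$, we have $\sum_nq_nx^n=1/(1-F(x))$. In particular $\sum_nq_n=e^{ca_1}$. Since $p_0=1$ and $p_n-p_{n+1}=e^{-ca_1}q_n$, it follows that

$$p_n=e^{-ca_1}\sum_{i\ge n}q_i . \tag{5}$$

*Part 1.* If $\kappa\le1$, then $\kappa^np_n\le p_n\to0$. If $\kappa>1$ and $c<c^*$, then $F(\kappa)<1$ by Equation 4. Hence $\kappa^np_n\le\sum_{i\ge n}\kappa^iq_i\to0$.

*Part 2.* Now $F(1)<1<F(\kappa)$, so $F(z)=1$ for some $z\in(1,\kappa)$. The law $(r_iz^i)_{i\ge1}$ is aperiodic and has finite mean. By the renewal theorem, $q_nz^n$ has a positive finite limit. Equation 5 then gives $p_n\le Cz^{-n}$.

Consider three legs of lengths $n_1,n_2,n_3\ge0$ meeting at a node $o$. The passes through $o$ together cover initial segments of lengths $I_1,I_2,I_3$. Every other pass meets at most one leg, so the legs are completed independently. The probability that all three are covered is therefore at most

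$$\mathbb E\prod_{k=1}^3p_{n_k-I_k}\le Cz^{-n}\,\mathbb E\,z^{I_1+I_2+I_3}.$$

Bound each $I_k$ by the sum of the lengths covered by the individual passes. The exponential formula for Poisson processes and (F2) give

$$\mathbb E\,z^{I_1+I_2+I_3}\le\exp\Big(6c\sum_{i_1,i_2,i_3\ge0}(z/b)^{i_1+i_2+i_3}\Big),$$

which is finite because $z<\kappa<b$. ∎

Below, $L_R(u)$ is the set of nodes at distance exactly $R$ from $u$ in the trace. A half-edge is *free* if it has not been traversed. By Lemma 5, after $\lfloor cN\rfloor$ steps the numbers of free half-edges of each sign satisfy, whp,

$$m_\pm=\big(\tfrac d2e^{-ca_1}+o(1)\big)N. \tag{6}$$

### A.4 Proof of Theorem 1, part 1

Choose $c$ with $\limsup l/N<c<c^*$, and extend the walk to $\lfloor cN\rfloor$ steps. Let $\mathcal W$ be its full record, including the names of all nodes and half-edges used. Fix $R$, and let $D_u$ be the set of nodes at trace distance less than $R$ from $u$. Then $|D_u|\le d^R$. Put

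$$M_u=\mathbb E\big[\sigma_u\mid\mathcal W,\ (\sigma_v)_{v\notin D_u}\big].$$

**Distant signs are uninformative.** With $N_\pm$ the class sizes, Bayes' rule gives

$$\mathbb P(\sigma\mid\mathcal W)\ \propto\ \frac{Z(m_+,m_-)}{Z(dN_+,dN_-)}\prod_{xy\in\text{trace}}(1+\theta\sigma_x\sigma_y).$$

By Equation 6 and Lemma 3, whp any change of at most $d^R$ signs alters the fraction by a factor $1+o(1)$. Up to a uniform error $o(1)$, we may therefore compute $M_u$ from the product alone. The result is a function of the decorated ball of radius $R$. On $\mathbb T$ it is the conditional mean of the root sign given the trace and the signs on $L_R$.

For broadcast signs on a fixed tree with root $o$, and any finite node set $L$, the information subadditivity theorem of [12] and Pinsker's inequality give

$$\big(\mathbb E\,|\mathbb E[\sigma_o\mid\sigma_L]|\big)^2\le2\sum_{x\in L}\theta^{2\,\mathrm{dist}(o,x)} .$$

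On $\mathbb T$ we have $\mathbb E|L_R|=db^{R-1}p_R$. Lemma 5 and Jensen's inequality now yield

$$\limsup_N\ \mathbb E\,\frac1N\sum_u|M_u|\le\delta_R:=\sqrt{3\kappa^Rp_R}. \tag{7}$$

By Lemma 6, $\delta_R\to0$ as $R\to\infty$.

**Overlap.** Fix the independent randomness of a labelling rule, so that $g$ is a function of $\mathcal W$. Expand the squared overlap. In each term with $v\notin D_u$, we may replace $\sigma_u$ by $M_u$ under the expectation. Hence

$$\mathbb E\Big(\frac1N\sum_ug_u\sigma_u\Big)^2\le\frac{d^R}N+\mathbb E\,\frac1N\sum_u|M_u| .$$

Letting $N\to\infty$ and then $R\to\infty$ proves the claim about the overlap.

**The two ends.** Put $n=\lfloor cN\rfloor-l=\Omega(N)$. For $0\le t<n$, apply the optimal guess in Equation 1 to the anonymous experiment of $(w_t,\dots,w_{t+l})$. Call the result $\hat s_t\in[-1,1]$, with $\hat s_t=0$ on sequences that cannot occur in a simple graph. Put $\xi_t=\hat s_t\sigma_{w_t}\sigma_{w_{t+l}}$.

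Conditioned on simplicity, each $\xi_t$ has mean $\Delta_N(l)$ by stationarity. It therefore suffices to show that $n^{-1}\sum_t\xi_t\to0$ in $L^2$ in the unconditioned model. As above,

$$|\mathbb E\,\xi_t\xi_s|\le\mathbb E|M_{w_t}|+\mathbb P\big(\{w_{t+l},w_s,w_{s+l}\}\cap D_{w_t}\ne\emptyset\big).$$

The set $D_{w_t}$ lies in a ball of bounded size around $w_t$. By Lemma 4 and $l\to\infty$, the average of the last probability over $s,t<n$ is $o(1)$.

Let $V_u$ be the number of visits to $u$. On graphs satisfying Lemma 4, $\sum_uV_u^2$ has conditional mean $O(N)$. By Cauchy–Schwarz and Equation 7, the average of $\mathbb E|M_{w_t}|$ over $t<n$ is $O(\sqrt{\delta_R})+o(1)$. Letting $R\to\infty$ finishes the proof. ∎

### A.5 Proof of Theorem 1, part 2

Choose $c$ with $c^*<c<\liminf l/N$, and take $z$ from Lemma 6. We use a first window of $\lfloor cN\rfloor$ steps and a second window of $\lfloor\eta N\rfloor$ steps.

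The constants $K$ and $\delta$ below depend only on $d,\theta,c$. Once they are fixed, we take $\eta\in(0,1)$ small, with $c+\eta<\liminf l/N$. We then put $\epsilon=\eta^3/100$ and choose $R\ge1$ with $(z/\kappa)^R\le\epsilon$.

**The rule.** Mark each node independently with probability $\epsilon$. For every assignment $y$ of signs to the marked nodes, define a *candidate* $f$ from the trace of the first window:

$$Y_u=\frac1\epsilon\Big(\frac z{b\theta}\Big)^R\sum_{x\in L_R(u)\text{ marked}}y_x,\qquad f_u=\max\big(-1,\min(1,Y_u/K)\big).$$

Whp there are at most $2^{2\epsilon N}$ candidates. A bar denotes the average over the half-edges that are free at the end of the first window. Let

$$S(f)=\sum f_uf_v,$$

summed over the edges $uv$ first traversed in the second window. A candidate *passes* if $|\bar f|\le\eta$ and $|S(f)|\ge\delta\eta N$.

Choose a passing candidate. Let $g_u$ be $f_u$ times the fraction of the half-edges of $u$ that are free after the first window. If no candidate passes, put $g=0$. Nodes not visited in the first window have $f_u=0$, and their marks play no role. On a simple graph the rule therefore needs only $\omega_u(w)$.

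**The true candidate passes.** Take $y=\sigma$ and compute on $\mathbb T$. Let $e=uv$ be an edge. There are $b^R$ nodes at distance $R$ from $u$ on its side of $e$, so

$$\mathbb E[Y_u\sigma_u\mid e\text{ vacant}]=z^Rq_R\ge1/C .$$

There are at most $Cb^{2R-k}$ ordered pairs of nodes at distance $R$ from $u$ whose paths from $u$ share exactly $k$ edges. By Lemma 6, both nodes lie in $L_R(u)$ with probability at most $Cz^{-(2R-k)}$. Their signs have correlation $\theta^{2(R-k)}$. Hence

$$\mathbb EY_u^2\le C\sum_{k<R}(z/\kappa)^k+\frac C\epsilon(z/\kappa)^R\le C .$$

Since $|Y_u-Kf_u|\le Y_u^2/K$, a large constant $K$ gives

$$\mathbb E[f_u\sigma_u\mid e\text{ vacant}]\ge\alpha>0,$$

where $\alpha$ does not depend on $\eta$.

Given that $e$ is vacant, the variables $f_u\sigma_u$, $f_v\sigma_v$ and $\sigma_u\sigma_v$ are independent. Indeed, $f$ is odd in the signs, so $f_u\sigma_u$ depends only on the passes, marks and edge products on the side of $u$. Thus $|\mathbb E[f_uf_v\mid e\text{ vacant}]|\ge|\theta|\alpha^2$. By Lemma 5, whp

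$$\frac{|S(f)|}N\ge\frac d2\,e^{-ca_1}\big(1-e^{-\eta a_1}\big)|\theta|\alpha^2-o(1).$$

Choose $\delta>0$ so that the main term is at least $2\delta\eta$ for all $\eta\le1$. Lemma 5 and sign symmetry also give $\bar f\to0$. So the true candidate passes whp.

**Every passing candidate is correlated with $\sigma$.** Condition on $\sigma$, the marks and the first window, and assume Equation 6. All candidates are now fixed. Reveal the second window one step at a time.

A step contributes to $S(f)$ exactly when it leaves through a free half-edge. At most $2\eta N$ half-edges cease to be free during the window. By Lemma 3, when such a step leaves $u$, the conditional mean of $f$ at its destination is

$$\bar f+\theta\sigma_u\overline{f\sigma}+O(\eta).$$

By Azuma's inequality, $S(f)$ differs from the sum of its conditional means by more than $\eta^2N$ with probability at most $2e^{-\eta^3N/8}$. Our choice of $\epsilon$ allows a union bound over the candidates. So whp they all satisfy

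$$|S(f)|\le\eta N\big(|\bar f|+|\theta|\,|\overline{f\sigma}|+C\eta\big). \tag{8}$$

For small $\eta$, every passing candidate thus has $|\overline{f\sigma}|\ge\delta/2$. By Equation 6, the overlap of $g$ is whp at least $\delta'=e^{-ca_1}\delta/3$.

**Testing.** Run the same rule on a graph drawn with $\theta=0$. Equation 8 then holds without its middle term, so whp no candidate passes. The existence of a passing candidate is the required test.

**The two ends.** Place the two windows at least $\log^2N$ steps away from both ends of the walk. Given the graph, the signs, the windows and $g$, Lemma 4 shows that $w_0$ and $w_l$ are asymptotically independent and uniform. Their scores can be read from $\omega_u(w)$. Hence, conditioned on simplicity,

$$\Delta_N(l)\ge\mathbb E\big[g_{w_0}g_{w_l}\sigma_{w_0}\sigma_{w_l}\big]=\mathbb E\Big(\frac1N\sum_ug_u\sigma_u\Big)^2+o(1)\ge\delta'^2-o(1).\qquad∎$$

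### A.6 Proofs of the corollaries

**Corollary 1.1.** Below the threshold, repeat the last part of A.4 with $\xi_t=\hat s_t\sigma_{w_t}$, where $\hat s_t$ is now the optimal guess of $\sigma_{w_t}$. Add the set of labelled nodes to $\mathcal W$; it is independent of everything else. This set meets $D_{w_t}$ with probability at most $d^R\varepsilon_N=o(1)$. Otherwise all features are determined by the conditioning that defines $M_{w_t}$, and the same bound applies.

Above the threshold, take $g$ from A.5. The sum of $g_v\sigma_v$ over labelled nodes is observable. Given $g$ and $\sigma$, it has mean $\varepsilon_N\sum_vg_v\sigma_v$ and variance at most $\varepsilon_NN$. Since $\varepsilon_NN\to\infty$, it has the sign of $\sum_vg_v\sigma_v$ whp. Multiply $g$ by this sign, and guess that $\sigma_{w_0}=+1$ with probability $(1+g_{w_0})/2$. The accuracy is at least $(1+\delta')/2-o(1)$. ∎

**Corollary 1.2.** By Equation 2,

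$$\frac{a_j^{\rm unb}}{a_j^{\rm nb}}=\frac{1-b^{-2}}{1+b^{-j}} .$$

This ratio equals $1-b^{-1}$ at $j=1$ and increases strictly to $1-b^{-2}$. Comparing Equation 3 term by term gives

$$(1-b^{-1})\,c^*_{\rm unb}<c^*_{\rm nb}<(1-b^{-2})\,c^*_{\rm unb},$$

which is the stated inequality.

By convexity, the sum in Equation 3 at $x=\kappa$ lies between $e^{ca_1}-1$ and $(e^{ca_1}-1)\sum_j(a_j/a_1)\kappa^{j-1}$. As $\kappa\downarrow1$, this gives $c^*a_1\sim\log\frac1{\kappa-1}$. The ratio of the thresholds therefore tends to $1/(1-b^{-1})$.

As $|\theta|\to1$, the sum $\sum_ja_j\kappa^{j-1}$ diverges. So $c^*\to0$ and $c^*(\kappa-1)\sum_ja_j\kappa^{j-1}\to1$. Any fixed number of terms is negligible in this sum, and the ratio tends to $1/(1-b^{-2})$. ∎

### A.7 Proof of Theorem 2

**Below the threshold.** We give the observer the named walk. Let $Q$ be the law of independent uniform nodes. Given $\sigma$, the walk has density $\mathcal L_\sigma=\prod_t(1+\theta\sigma_{w_{t-1}}\sigma_{w_t})$ with respect to $Q$.

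Let $\sigma'$ be an independent copy of $\sigma$, and put $\chi_v=\sigma_v\sigma'_v$. Write $\langle\phi,\psi\rangle=N^{-1}\sum_v\phi_v\psi_v$ and $m=\langle1,\chi\rangle$. For any $\phi$,

$$\mathbb E_Q\big[\mathcal L_\sigma\mathcal L_{\sigma'}\phi_{w_0}\phi_{w_l}\big]=\langle\phi,T^l\phi\rangle,\qquad T_{uv}=\frac{(1+\theta\sigma_u\sigma_v)(1+\theta\sigma'_u\sigma'_v)}N .$$

Because $\sigma$ and $\sigma'$ are balanced,

$$T1=1+\theta^2m\chi,\qquad T\chi=m+\theta^2\chi .$$

On the span of $1$ and $\chi$, the operator $T$ is positive semidefinite. Its top eigenvalue $\Lambda\ge1$ satisfies $(\Lambda-1)(\Lambda-\theta^2)=\theta^2m^2$. Hence

$$\langle1,T^l1\rangle\le\Lambda^l\le\exp\Big(\frac{l\theta^2m^2}{1-\theta^2}\Big)\le e^{aNm^2}$$

for a constant $a<1/2$ and all large $N$.

The variable $m$ takes the value $4k/N-1$ with probability $\binom{N/2}{k}^2/\binom N{N/2}$. By Stirling's formula, this is at most $CN^{-1/2}e^{-Nm^2/2}$. Therefore

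$$\mathbb E\Lambda^l=O(1),\qquad\mathbb E[m^2\Lambda^l]=O(1/N). \tag{9}$$

The first bound says that the likelihood ratio $\mathbb E_\sigma\mathcal L_\sigma$ is bounded in $L^2(Q)$. This rules out a test with vanishing error.

Next, $T^j\chi=\theta^{2j}\chi+m\sum_{i<j}\theta^{2i}T^{j-1-i}1$. Pairing with $1$ gives $|\langle1,T^j\chi\rangle|\le|m|\Lambda^j/(1-\theta^2)$. Pairing with $\chi$ then gives

$$\langle\chi,T^l\chi\rangle\le\theta^{2l}+\frac{m^2\Lambda^l}{(1-\theta^2)^2}.$$

By Bayes' rule, Cauchy–Schwarz and Equation 9,

$$\Delta_N(l)^2\le\Big(\mathbb E_Q\big|\mathbb E_\sigma[\sigma_{w_0}\sigma_{w_l}\mathcal L_\sigma]\big|\Big)^2\le\mathbb E\langle\chi,T^l\chi\rangle\le\theta^{2l}+O(1/N).$$

The lower bound $\Delta_N(l)\ge|\mathbb E\,\sigma_{w_0}\sigma_{w_l}|=|\theta|^l$ is Jensen's inequality.

In the same way, $(\mathbb E|\mathbb E[\sigma_u\sigma_v\mid w]|)^2\le\mathbb E[\chi_u\chi_v\langle1,T^l1\rangle]$. The average of the right side over $u,v$ is at most $\mathbb E[m^2\Lambda^l]$. Every rule thus has mean squared overlap $O(N^{-1/2})$.

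**Above the threshold.** We use the rule of A.5, after identifying the local limit of the first window. The signs $\sigma_{w_t}$ form a stationary two-state chain with correlation $\theta$. Whp every sign pattern of fixed length occurs with asymptotically its stationary frequency. Given $\sigma$ and this sign sequence, the nodes $w_t$ are independent and uniform in their classes.

Explore the trace from two independent uniform nodes. For each node found, reveal all its visit times and then the nodes at the adjacent times. Apart from the visit by which it was found, a node has asymptotically $\mathrm{Poisson}(c)$ visits, at uniform times carrying its sign. In an exploration of bounded depth, whp these times are far apart and the nodes revealed are new.

The limit is therefore a pair of independent Galton–Watson trees with broadcast signs. The root has $2\,\mathrm{Poisson}(c)$ children and every other node has $1+2\,\mathrm{Poisson}(c)$. Averages of bounded local functions converge in probability as in Lemma 5.

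Put $B=1+2c$, so that $c>c^*_\infty$ means $B\theta^2>1$. In the definition of $Y_u$, replace $b/z$ by $B$, and choose $R$ with $(B\theta^2)^{-R}\le\epsilon$. For the true candidate, $\mathbb E[Y_u\sigma_u]=2c/B$ on the limit tree. The expected number of pairs in generation $R$ whose paths share exactly $k$ edges is at most $CB^{2R-k}$, so $\mathbb EY_u^2\le C$.

Let bars now denote averages over all nodes. Truncating as before, the true candidate has $\bar f=o(1)$ and $\overline{f\sigma}\ge\alpha-o(1)$ whp, with $\alpha>0$ independent of $\eta$.

Let $S(f)$ sum $f_{w_{t-1}}f_{w_t}$ over all steps of the second window. Given the past, the conditional mean of $f_{w_t}$ is exactly $\bar f+\theta\sigma_{w_{t-1}}\overline{f\sigma}$. So Equation 8 holds for all candidates whp, by the same union bound.

The $t$-step kernel is $(1+\theta^t\sigma_u\sigma_v)/N$. For the true candidate, Chebyshev's inequality therefore gives, whp,

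$$\frac{S(f)}{\eta N}=\bar f^{\,2}+\theta\,\overline{f\sigma}^{\,2}+o(1).$$

This candidate thus passes with $\delta=|\theta|\alpha^2/2$. For small $\eta$, every passing candidate $g=f$ has overlap at least $\delta/2$. The last two paragraphs of A.5 then give the test and the lower bound on $\Delta_N(l)$, with the explicit kernel in place of Lemma 4. ∎
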